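# A Short Proof of the Regret Lower Bound for Unbiased Adaptive Control of Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the logarithmic regret lower bound of Ziemann and Sandberg for unbiased linear policies. It consists of two completions of the square, one for the cost and one for the estimation error. The original statement needs two corrections. Unbiasedness must extend to the derivative of the bias, without which we give a counterexample, and the matrix factors in the constant must be rearranged. The corrected bound is proved for all systems and noise densities of the original. When both system matrices are unknown and the optimal closed loop is nonzero, the bound also follows with the constant as originally printed.**

## I. Introduction

This paper concerns the expected regret $R_T$ of adaptive control of a linear quadratic regulator (LQR) with unknown parameters. Ziemann and Sandberg [1] view this regret as an accumulated error in estimating the optimal gain $K$. For linear policies that are asymptotically unbiased, consistently convergent and sample stable, and for $Q\succ0$, $R\succeq0$, their Theorem 4.5 asserts that

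$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge \operatorname{tr}\Big(\big[I\otimes\big((Q+K^\top RK)B^\top\sqrt{\Gamma_K}\Sigma\sqrt{\Gamma_K}\Gamma_KB\big)\big]\bar I_K^\dagger\Big).\tag{1}$$

Here $\Gamma_K=\sum_{j\ge0}(LL^\top)^j$, $L=A+BK$, and $\bar I_K$ is the Fisher information per sample about $K$. Their Theorem 4.2 bounds the state component of the regret in the same way, without the factor $Q+K^\top RK$.

Our contribution is a short proof of both theorems. Two corrections are needed.

First, (1) is false if the hypotheses are read word for word; the Appendix gives a counterexample. The Cramér–Rao step [1, eq. (12)] tacitly uses that the *derivative* of the bias vanishes. We make this part of the definition of unbiasedness.

Second, the matrix factors in (1) are misplaced. For instance, an $n\times n$ matrix multiplies an $m\times m$ matrix. The bound that we prove in full generality is

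$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\operatorname{tr}\big[(X\otimes B^\top PB)\,\bar I_K^\dagger\big].\tag{2}$$

The stationary covariance $X$ replaces $\sqrt{\Gamma_K}\Sigma\sqrt{\Gamma_K}$, and the Riccati matrix $P$ replaces $(Q+K^\top RK)\Gamma_K$. The two bounds coincide for scalar systems, and (2) gives the value reported in the multivariate example of [1].

We also prove (1) itself whenever $(A,B)$ is unknown and $L\ne0$. For $R\succ0$ this covers every $A\neq0$. Remark 4.6 explains why we do not claim the printed constant in the remaining multivariate cases.

### A. Related Work

Logarithmic lower bounds for cheap control go back to Lai [2]. Faradonbeh, Tewari and Michailidis [3] relate the regret of linear policies to their gain errors. To our knowledge, [1] contains the only earlier argument for the theorem considered here. It unrolls an approximate recursion over a logarithmic window, invokes the ergodic theorem, compares the information of two policies, and passes to the limit inside a pseudoinverse. We need none of these steps.

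Later work [4]–[8] proves minimax bounds for arbitrary policies. The closest logarithmic result is that of Liu [7], who constructs a gain estimator and a prior and applies van Trees' inequality. Such bounds concern the worst system in a family, so they do not give (2) at a prescribed system.

Our tools are known. The identity (11) is classical [9] and is used for regret in [5]–[7]. Lemma 4.1 uses the textbook proof of the Cramér–Rao inequality [10]. The simplification comes from combining these while varying $A$ alone. The input then drops out of the score, so the information is nonsingular and exactly linear in the state covariances.

The perturbation in Theorem 4.3 is that of Simchowitz and Foster [4], following Polderman [11]. Its use through Fisher information is from [5], [6]. The counterexample adapts Hodges' superefficient estimator [12, Ch. 8], whose relevance to control regret is also noted in [13].

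## II. Problem Formulation

The system is

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0,\tag{3}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The noise is i.i.d. with mean zero, covariance $\Sigma\succ0$ and a weakly differentiable density $f$ of finite Fisher information. The matrix $A$ is unknown. The matrix $B$ is either unknown, as in the formulation of [1], or known, as in its Example 2.5.

The cost weights are $Q,R\succeq0$. As in [1], $(A,B)$ is stabilizable and the Riccati equation determines a unique, stabilizing optimal gain. That is, $L=A+BK$ is stable, $P\succeq0$, $S:=R+B^\top PB\succ0$, and

$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{4}$$

### A. Background and Notation

We write $|z|_M^2=z^\top Mz$, and $\operatorname{vec}$ stacks columns. The closed loop Gramians are

$$X=\sum_{j\ge0}L^j\Sigma(L^j)^\top\succ0,\qquad\Gamma=\sum_{j\ge0}(L^j)^\top L^j=I+L^\top\Gamma L.$$

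Let $(\dot A,\dot B)$ be a direction in the unknown parameters, and put $H=\dot A+\dot BK$. Linearizing (4) gives

$$\dot P-L^\top\dot PL=H^\top PL+L^\top PH,\qquad -S\dot K=\dot B^\top PL+B^\top\dot PL+B^\top PH.\tag{5}$$

Since $L$ is stable and $S\succ0$, this linear system in $(\dot P,\dot K)$ is nonsingular. Hence $K$ is smooth in $(A,B)$ by the implicit function theorem.

Let $\psi_t=-(\nabla f/f)(w_t)$ and $J=\mathbf E\psi_t\psi_t^\top$. Then $\mathbf E\psi_t=0$, because $\nabla f$ is integrable. Also $J\succ0$, because a density cannot be constant along a direction. The trajectory has density $f(x_0)\prod_{k<t}f(x_{k+1}-Ax_k-Bu_k)$, so its score in the direction $(\dot A,\dot B)$ is

$$\sigma_t=\sum_{k<t}\psi_{k+1}^\top(\dot Ax_k+\dot Bu_k).\tag{6}$$

In the directions used below, the summands are square integrable martingale differences and hence orthogonal.

In particular, the optimal closed loop carries information $X\otimes J$ per sample about $\operatorname{vec}A$. With $D=\partial\operatorname{vec}K/\partial\operatorname{vec}A$, we take the inverse information about $K=K(A,B)$ to be the corresponding Cramér–Rao matrix

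$$\bar I_K^\dagger=D(X\otimes J)^{-1}D^\top.\tag{7}$$

Nothing is lost by fixing $B$ here. If $PL=0$, both $\dot K$ and the optimal closed loop score depend on $(\dot A,\dot B)$ only through $H$, so an unknown $B$ gives the same matrix. The case $PL\neq0$ is treated in Theorem 4.3.

### B. Regret and Learning

A linear policy applies $u_t=\hat K_tx_t$, where $\hat K_t$ is a function of the observations up to time $t$. Let $(\tilde x_t,\tilde u_t)$ be the trajectory under the gain $K$, and put

$$X_t=\mathbf Ex_tx_t^\top,\qquad Y_t=X_t-\mathbf E\tilde x_t\tilde x_t^\top.$$

The regret and its state component are

$$R_T=\sum_{t<T}\mathbf E\big(|x_{t+1}|_Q^2+|u_t|_R^2-|\tilde x_{t+1}|_Q^2-|\tilde u_t|_R^2\big),\qquad R_T^x=\sum_{t=1}^T\operatorname{tr}Y_t.$$

The following definitions are those of [1], with part (b) of the first made explicit. The last two are conditions at the true system.

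*Definition 2.1:* A policy is *asymptotically unbiased* if

- (a) $\mathbf E\hat K_t-K=o((t\ln t)^{-1})$ for every system, and
- (b) at the true system, this bias can be differentiated in the unknown parameters under the integral sign, and its derivative tends to zero.

Since $\mathbf E\sigma_t=0$, part (b) gives

$$\mathbf E[(\hat K_t-K)\sigma_t]\to\dot K.\tag{8}$$

*Definition 2.2:* A policy is *consistently convergent* if $\hat K_t\to K$ in probability and $Y_t\to0$. In particular, $X_t\to X$.

*Definition 2.3:* A policy is *sample stable* if, for $k\le t$ and all polynomials $p,q$ of degree at most two, the following expectations are finite and satisfy

$$\mathbf E[p(x_k)q(B\hat K_t)]=(1+o(1))\,\mathbf Ep(x_k)\,\mathbf Eq(B\hat K_t).$$

Throughout Sections III and IV, the policy is linear and has these three properties.

## III. Regret Analysis by Decoupling and Completing the Square

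Put $\Delta_t=B(\hat K_t-K)$ and $v_t=\Delta_tx_t$. Then $x_{t+1}=Lx_t+v_t+w_{t+1}$, so $v_t$ is the disturbance caused by using the wrong gain.

### A. Decoupling

*Lemma 3.1 (Decoupling):* For every $N\succeq0$,

$$\mathbf E|v_t|_N^2=(1+o(1))\,\mathbf E\operatorname{tr}(\Delta_t^\top N\Delta_tX),\tag{9}$$

$$\mathbf Ev_tx_t^\top=o(1/t).\tag{10}$$

*Proof:* Let $M_t=\mathbf E\Delta_t^\top N\Delta_t\succeq0$. Sample stability and $X_t\to X$ give

$$\mathbf E|v_t|_N^2=\sum_{i,j}\mathbf E\big[x_{t,i}x_{t,j}(\Delta_t^\top N\Delta_t)_{ij}\big]=\sum_{i,j}(X_{ij}+o(1))(M_t)_{ij}.$$

This proves (9), since $|(M_t)_{ij}|\le\operatorname{tr}M_t\le\operatorname{tr}(M_tX)/\lambda_{\min}(X)$. Likewise,

$$(\mathbf Ev_tx_t^\top)_{ij}=\sum_l(\mathbf E\Delta_t)_{il}(X_{lj}+o(1)),$$

which is $o(1/t)$ by Definition 2.1(a). ■

### B. Decomposition

*Lemma 3.2 (Decomposition):* We have $\mathbf E|v_t|^2\to0$, and

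$$R_T=\sum_{t<T}\mathbf E|u_t-Kx_t|_S^2+o(1),\tag{11}$$

$$R_T^x=\sum_{t<T}\mathbf E|v_t|_\Gamma^2+o(\ln T).\tag{12}$$

*Proof:* By (4), all $x$ and $u$ satisfy

$$|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_S^2.$$

Also $\mathbf E|Ax_t+Bu_t|_P^2=\mathbf E|x_{t+1}|_P^2-\operatorname{tr}P\Sigma$. Sum along both trajectories and subtract to get

$$R_T=\sum_{t<T}\mathbf E|u_t-Kx_t|_S^2-\operatorname{tr}[(P-Q)Y_T].$$

This is (11), since $Y_T\to0$.

Next, the dynamics and (10) give

$$Y_{t+1}=LY_tL^\top+\mathbf Ev_tv_t^\top+o(1/t).$$

As $Y_t\to0$, it follows that $\mathbf E|v_t|^2\to0$. Taking the trace against $\Gamma$ gives

$$\operatorname{tr}\Gamma Y_{t+1}-\operatorname{tr}\Gamma Y_t+\operatorname{tr}Y_t=\mathbf E|v_t|_\Gamma^2+o(1/t),$$

which sums to (12). ■

## IV. Fundamental Limitations

For $N\succeq0$, define

$$\mathcal C(N)=\operatorname{tr}\big[(X\otimes B^\top NB)\,\bar I_K^\dagger\big].$$

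### A. Bounding the Estimation Error

*Lemma 4.1 (Information Bound):* For every $N\succeq0$,

$$\liminf_{t\to\infty}t\,\mathbf E|v_t|_N^2\ge\mathcal C(N).$$

*Proof:* Put $\delta_t=\operatorname{vec}(\hat K_t-K)$. By (6), the score for $\operatorname{vec}A$ is $s_t=\sum_{k<t}x_k\otimes\psi_{k+1}$. Orthogonality and (8) give

$$\frac1t\mathbf Es_ts_t^\top=\frac1t\sum_{k<t}X_k\otimes J\to X\otimes J,\qquad\mathbf E\delta_ts_t^\top\to D.$$

Let $W=X\otimes B^\top NB$ and $G=D(X\otimes J)^{-1}$. Expanding $\mathbf E|\delta_t-Gs_t/t|_W^2\ge0$ yields

$$t\,\mathbf E|\delta_t|_W^2\ge2\operatorname{tr}\big(WG\,\mathbf Es_t\delta_t^\top\big)-\frac1t\operatorname{tr}\big(WG\,\mathbf E[s_ts_t^\top]G^\top\big)\to2\mathcal C(N)-\mathcal C(N).$$

Since $|\delta_t|_W^2=\operatorname{tr}(\Delta_t^\top N\Delta_tX)$, the claim follows from (9). ■

The main theorem now follows by summation.

*Theorem 4.2:* Let the policy be linear, asymptotically unbiased, consistently convergent and sample stable. Then

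$$\liminf_{T\to\infty}\frac{R_T^x}{\ln T}\ge\mathcal C(\Gamma),\qquad\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\mathcal C(P).$$

If $B$ has full column rank, $\mathcal C(P)$ can be raised to $\operatorname{tr}[(X\otimes S)\bar I_K^\dagger]$.

*Proof:* By Lemma 4.1,

$$\sum_{t<T}\mathbf E|v_t|_N^2\ge(\mathcal C(N)-o(1))\ln T.$$

Take $N=\Gamma$ and use (12) for the first bound. For the second, use (11) and

$$|u_t-Kx_t|_S^2\ge|v_t|_N^2\quad\text{whenever }B^\top NB\preceq S.$$

The choice $N=P$ is always allowed. If $B$ has full column rank, $N=P+(B^\dagger)^\top RB^\dagger$ gives $B^\top NB=S$. ■

### B. The Case with Unknown Input Matrix

When $B$ is unknown, we can also use a direction that leaves the closed loop $A+BK$, with $K$ held fixed, unchanged.

*Theorem 4.3:* Assume in addition that $B$ is unknown, $B\ne0$ and $PL\ne0$. Then $R_T/\ln T\to\infty$ and $R_T^x/\ln T\to\infty$.

*Proof:* Take $(\dot A,\dot B)=(-VBK,VB)$ with $V\in\mathbb R^{n\times n}$. Then $H=0$, so (5) gives $\dot P=0$ and

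$$B\dot K=-(BS^{-1}B^\top)V^\top(PL).$$

Both outer factors are nonzero, so we can choose $V$ with $B\dot K\neq0$. By (6) and Lemma 3.2, $\mathbf E\sigma_t^2=\sum_{k<t}\mathbf E|Vv_k|_J^2=o(t)$. By Cauchy–Schwarz and (8),

$$\mathbf E\|\Delta_t\|_F^2\;\mathbf E\sigma_t^2\ge\|\mathbf E\Delta_t\sigma_t\|_F^2\to\|B\dot K\|_F^2>0.$$

Hence $t\,\mathbf E\|\Delta_t\|_F^2\to\infty$, and (9) gives $t\,\mathbf E|v_t|^2\to\infty$. Insert this in (11) and (12), using $\Gamma\succeq I$ and $S\succeq cB^\top B$ for some $c>0$. ■

### C. Comparison with the Printed Constant

*Corollary 4.4:* Inequality (1) and its counterpart for $R_T^x$ hold as printed, whenever their right sides are defined, in each of the following cases:

1. $(A,B)$ is unknown and $PL\neq0$, with any convention for $\bar I_K$;
2. $n=m=1$, with $\bar I_K^\dagger$ given by (7).

*Proof:* In the first case, Theorem 4.3 applies unless $B=0$. If $B=0$, the right sides vanish and Theorem 4.2 suffices. In the second case,

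$$\Gamma_K=\Gamma,\qquad\sqrt{\Gamma_K}\Sigma\sqrt{\Gamma_K}=X,\qquad(Q+K^\top RK)\Gamma_K=P,$$

so the right sides equal $\mathcal C(P)$ and $\mathcal C(\Gamma)$. ■

For $Q\succ0$, the condition $PL\ne0$ means $L\ne0$. If also $R\succ0$, then by (4) it fails only at $A=0$.

*Example 4.5:* Let $Q\succ0$, $R=0$, and let $B$ be square and invertible. Then $K=-B^{-1}A$, $L=0$, $P=Q$ and $X=\Sigma$. Thus $\bar I_K=\Sigma\otimes B^\top JB$, and

$$\mathcal C(P)=n\operatorname{tr}(QJ^{-1}).$$

For $Q=I$ and Gaussian noise this is $n\operatorname{tr}\Sigma$. It is the value stated in [1, Example 4.3] and identified there with the constant of Lai [2].

*Remark 4.6:* The printed expression does not give this value. In Example 4.5 take $n=2$, $A=0$, $Q=I$, Gaussian noise and $B=\Sigma=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon<1$. Then $\bar I_K=\Sigma\otimes\Sigma$, and the right side of (1) is $\operatorname{tr}\Sigma^{-1}\operatorname{tr}\Sigma^2>1/\varepsilon$.

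This system arises from the one with $B=\Sigma=I$ by the substitution $x\mapsto\Sigma^{1/2}x$, $u\mapsto\Sigma^{-1/2}u$. The substitution preserves Definitions 2.1–2.3. It does not increase the regret, which here equals $\sum_{t<T}\mathbf E|Bu_t|^2$. So if (1) held for all $\varepsilon$, every policy in the class would have $R_T/\ln T\to\infty$ at $A=0$, $B=\Sigma=I$. That is a case in which [1] argues that its finite bound is tight.

## V. Discussion

The bound (2) rests on three short calculations: the decoupling (9), the Riccati identity (11), and the square in Lemma 4.1. Of the hypotheses on the policy, they use only (8), the convergence $X_t\to X$, and sample stability at $k=t$. The rate at which the bias decays enters only the state bound and Theorem 4.3.

We have not proved the printed constant for multivariate systems with $B$ known or $PL=0$. There Theorem 4.2 supplies the corrected constant. We make no claim that it is attained in general.

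## Appendix: A Counterexample without the Derivative Condition

Nothing above depends on this appendix. It shows that Definition 2.1(b) cannot be omitted.

*Proposition A.1:* Let $n=m=1$, $Q=1$, $R=0$ and $w_t\sim\mathcal N(0,1)$. There is a linear policy whose bias is $O(t^{-2})$ at every $(a,b)$ with $b\ne0$, and which at $(a,b)=(0,1)$ is consistently convergent, is sample stable and has bounded regret. At that system, (1) would read $0\ge1$.

*Proof:* Here $K=-a/b$. The policy stays almost idle unless a test rejects $(0,1)$, in which case it probes with very large gains. Call a sequence *negligible* if it is $O(t^{-p})$ for every $p$. We use the Azuma–Hoeffding inequality: a sum of at most $t$ adapted indicators deviates from the sum of their conditional means by $\lambda$ or more, in a given direction, with probability at most $e^{-2\lambda^2/t}$.

*Construction.* Put $y_0=x_0$ and $y_k=x_k-u_{k-1}$. Let $h(\mu)=\mathbf P(|\mu+w_0|>1)$, which is strictly increasing in $|\mu|$. Define

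$$\mathcal E_t=\big\{\#\{1\le k\le t-2:|y_k|>1\}>h(0)t+t^{3/4}\big\},\qquad\epsilon_t=\operatorname{sgn}\big(x_0x_1\cos(tx_{t-1})\big).$$

Let $r$ be the largest even integer not exceeding $t-2$. Let $\kappa_t$ be $\hat K_{r+1}-x_{r+2}u_r/x_{r+1}^2$, clipped to $[-t,t]$, and put

$$g_t=\mathbf 1_{\mathcal E_t}\big(\kappa_t+t^8\epsilon_t\mathbf 1\{t\text{ even}\}\big).$$

Set $\hat K_t=0$ before a large time $t_0$. For $t\ge t_0$ set $\hat K_t=\pm\sqrt{g_t^2+\eta_t}$, with the sign of $g_t$, or of $\epsilon_t$ if $g_t=0$. Here $\eta_t\in[0,t^{-18}]$ is a function of $|y_0|,\dots,|y_t|$ chosen below. Thus $|\hat K_t-g_t|\le t^{-9}$ and $|\hat K_t|\le2t^8$.

*Symmetry at $a=0$.* By induction on time, negating all $w_j$ negates the states and fixes the gains. Similarly, for fixed $k$, multiplying each $w_j$ by $(-1)^{j-k}$ multiplies $x_j$ by $(-1)^{j-k}$ and negates the gains. Hence

$$\mathbf E[p(x_k)\hat K_t]=0\ \text{ for all polynomials }p,\qquad\mathbf E[x_k\hat K_t^2]=\mathbf Ex_k=0.\tag{13}$$

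In particular, the bias is zero when $a=0$.

*Bias at $a\ne0$.* We have $y_{k+1}=\alpha_kx_k+w_{k+1}$ with $\alpha_k=a+(b-1)\hat K_k$. For large even $k$, either $|\hat K_k|\le k^{-9}$ or $|\hat K_k|\ge k^8/2$, so $|\alpha_k|\ge|a|/2$. The conditional probability of $|y_{k+1}|>1$ is always at least $h(0)$. For large even $k$ with $|x_k|>1$, it is at least $h(a/2)>h(0)$. The event $|x_k|>1$ itself has conditional probability at least $h(0)$. Two applications of Azuma–Hoeffding show that $\mathbf P(\mathcal E_t^c)$ is negligible.

Therefore, with probability $1-O(t^{-4})$, both $\mathcal E_r$ and $\mathcal E_t$ occur, $|x_r|\ge t^{-4}$, and $|w_{r+1}|,|w_{r+2}|\le t$. On this event,

$$x_{r+1}/u_r=b+O(t^{-3}),\qquad x_{r+2}/x_{r+1}=a+b\hat K_{r+1}+O(t^{-3}).$$

Since $|\hat K_{r+1}|\le t$, this gives $\kappa_t=-a/b+O(t^{-2})$. The complementary event contributes $O(t^{-3})$ to $\mathbf E\mathbf 1_{\mathcal E_t}\kappa_t$.

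Given the observations up to time $t-2$, the state $x_{t-1}$ is Gaussian with variance one. The Fourier series of $\operatorname{sgn}\cos$ then gives $\mathbf E\mathbf 1_{\mathcal E_t}\epsilon_t=O(e^{-t^2/2})$. Altogether, $\mathbf E\hat K_t=-a/b+O(t^{-2})$.

*Moments at $(0,1)$.* Now $y_k=w_k$, so $\mathbf P(\mathcal E_t)\le e^{-2\sqrt t}$. Let $t\ge t_0$ be odd, so that $r=t-3$. Before clipping,

$$\kappa_tx_{t-2}=\hat K_{t-2}w_{t-2}-w_{t-1}(1-w_{t-2}/x_{t-2}).$$

Use this identity if $|x_{t-2}|\ge1$, and $|\kappa_t|\le t$ otherwise. It follows that $|\kappa_tx_{t-2}|$, and hence $|g_tx_t|$, is bounded by a fixed polynomial in $t,|w_{t-2}|,|w_{t-1}|,|w_t|$. Moreover,

$$|x_{t+1}|\le|g_tx_t|+t^{-9}|x_t|+|w_{t+1}|\le\tfrac12|x_{t-1}|+|g_tx_t|+|w_t|+|w_{t+1}|.$$

So the fourth moments of the state grow at most polynomially at even times, and therefore at all times. By Cauchy–Schwarz, $\mathbf Eg_t^2x_t^2$ and

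$$\gamma_t=\max_{k\le t}|\operatorname{Cov}(x_k^2,g_t^2)|$$

are negligible. These bounds are uniform in $t_0$ and in the earlier choices of $\eta$.

*Choice of $\eta_t$.* All moments here are computed at $(0,1)$. Suppose inductively that $\mathbf Eu_{k-1}^2\le1/(8k)$ for $1\le k\le t$, and consider

$$C_{kj}=\operatorname{Cov}(x_k^2,\cos w_j),\qquad0\le j,k\le t.$$

Since $x_k=u_{k-1}+w_k$, this matrix is lower triangular with diagonal $-e^{-1/2}$. The off-diagonal entries in row $k$ have absolute sum at most $2k\,\mathbf Eu_{k-1}^2\le1/4$. Hence the system

$$\sum_jC_{kj}c_j=-\operatorname{Cov}(x_k^2,g_t^2),\qquad 0\le k\le t,$$

has a solution with $\max_j|c_j|\le3\gamma_t$. Set

$$\eta_t=\sum_{j\le t}\big(c_j\cos y_j+|c_j|\big).$$

Then $\operatorname{Cov}(x_k^2,\hat K_t^2)=0$ for all $k\le t$, and $0\le\eta_t\le6(t+1)\gamma_t$. Both this upper bound and $\mathbf Eu_t^2=\mathbf E(g_t^2+\eta_t)x_t^2$ are negligible. For large $t_0$ we thus have $\eta_t\le t^{-18}$ and $\mathbf Eu_t^2\le1/(8(t+1))$, which closes the induction.

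Together with (13), this gives Definition 2.3 with exact equality. Finally, $\hat K_t\to0$ in probability, $Y_{t+1}=\mathbf Eu_t^2\to0$, and $R_T=\sum_{t<T}\mathbf Eu_t^2$ is bounded. ■
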